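# An Asymptotically Exact Revenue Boundary for Delay Sensitive Traffic over Many Slowly Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A secondary network must choose between leaving licensed channels idle and admitting users whom it may later have to drop. Wang, Huang and Zhao modeled this choice as a Markov decision process in which each user tolerates $D$ slots of accumulated delay. They proposed a fixed admission threshold and a rollout refinement. We determine how far these policies can be improved in a regime with many channels, large $D$, a channel correlation time $\tau\gg D$, long sessions, and a termination penalty proportional to $D$. We prove a lower bound on the revenue loss of every causal policy and construct a matching policy. The optimal loss is $(\Lambda+o(1))\sigma\sqrt{D+1}$ channels' worth of revenue, where $\sigma^2$ is the mean number of channel switches per slot and $\Lambda$ is explicit. The constant $\Lambda$ is positive exactly below a critical delay tolerance. There, the best fixed threshold loses more by a factor of order $\sqrt{\tau/D}$.

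**Index Terms**—Admission control, cognitive radio, forced termination, lower bound, singular control.

## I. Introduction

Real-time sessions last long and tolerate little interruption, while the channels of a cognitive radio network may be reclaimed at any time. Some revenue is therefore lost under every control policy, through idle channels or dropped users. This paper computes the unavoidable loss.

Several authors have studied the tradeoff between utilization and forced termination. Zhu *et al.* [2] analyzed channel reservation with a Markov chain. Kim and Shin [3] computed admission and eviction policies by linear programming. Wang, Huang and Zhao [1], whose work is closest to ours, allowed each user a bounded accumulated delay. They proposed threshold admission with largest-delay-first (LDF) channel allocation, and a rollout policy. Simulations with five to ten channels placed both policies near an upper bound called the revenue boundary. That bound has no closed form, and its authors note that it may be loose.

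Related control problems have been solved in diffusion limits. Harrison and Taksar [4] and Karatzas [5] showed that a Brownian motion with linear adjustment costs is best controlled by keeping it in an interval. Ormeci *et al.* [6] treated average constraints with Lagrange multipliers. Sanders *et al.* [7] optimized admission to a many-server queue of fixed capacity. We borrow the interval policy and its verification function from [4]–[6], and the use of steady-state drift identities from [8]. These works have no counterpart of the individual delay limits in [1].

We show that in a regime with many slowly varying channels (Definition 1), all the individual limits can be replaced by one average constraint, at no cost to leading order. This gives three results.

- We find the optimal revenue loss with its exact constant (Theorem 1). The matching policy lets the population follow the number of available channels, and it sometimes stops serving the most delayed users on purpose.
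- Below a critical delay tolerance, the best fixed threshold loses more than the optimum by an unbounded factor, which we compute (Proposition 5(a)).
- For sufficiently long sessions and under a mild condition on the channels, no larger order of improvement is possible. This bound is nonasymptotic and holds even if the channel states are known in advance (Proposition 5(b)).

The exact constants are asymptotic. They do not describe the small, rapidly switching networks simulated in [1].

Section II recalls the model, and Section III states the main theorem. Section IV proves the lower bounds. Section V constructs the matching policy and compares it with threshold and greedy admission. Section VI concludes, and the Appendix proves two lemmas.

## II. System Model

We use the model of [1]. There are $J$ independent channels. Between slots, a channel turns from ON to OFF with probability $p>0$ and from OFF to ON with probability $q>0$. The channels are stationary, and $m_k$ is the number that are ON in slot $k$. The network starts with no users.

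After observing $m_k$, the operator admits $A_k\le J$ users from an infinite backlog, which brings the population to $n_k$. It then serves any $s_k\le\min\{m_k,n_k\}$ of them. This leaves $I_k=m_k-s_k$ channels *idle* and $W_k=n_k-s_k$ users *stalled*.

Each served user completes independently with probability $P_f$. A stalled user gains one slot of accumulated delay, and is forced to terminate if that delay exceeds $D$. Termination therefore occurs at the user's $B$-th stall, where $B=D+1$. Let $Z_k$ and $Q_k$ be the numbers of completions and forced terminations in slot $k$.

The *residual tolerance* of a user is $D$ minus its accumulated delay. Let $U_k$ be the total residual tolerance of the users who complete in slot $k$.

We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and

$$
\epsilon=p+q,\quad \bar m=\frac{Jq}{\epsilon},\quad V=\frac{Jpq}{\epsilon^2},\quad \sigma^2=2\epsilon V,\quad \lambda=P_f\bar m. \tag{1}
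$$

Thus $m_k$ has mean $\bar m$, variance $V$ and correlation time $\tau=1/\epsilon$. The mean number of channel switches per slot is $\sigma^2=E(m_{k+1}-m_k)^2$. The completion rate at full utilization is $\lambda$.

A *causal policy* may use the whole history and may randomize. Under every policy the population is bounded. To see this, give a user with delay $d$ the weight $B-d\in[1,B]$. Slot $k$ removes weight at least $n_k-J$, and admissions add at most $BJ$. The total weight therefore cannot grow once it exceeds $B(B+1)J$.

## III. Problem Formulation

### A. The Objective Function

For a bounded process $X$, let $\langle X\rangle=\lim_T T^{-1}\sum_{k<T}EX_k$. If necessary, we take limits along a sequence of horizons on which all the averages that we use converge. Our bounds hold along every such sequence, so they apply to both upper and lower limits.

The operator earns $R_c\ge0$ per completion and $R_t\ge0$ per user present in a slot. It pays $C_q$ per forced termination. The average revenue is

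$$
G=R_c\langle Z\rangle+R_t\langle n\rangle-C_q\langle Q\rangle. \tag{2}
$$

Define

$$
r=R_cP_f+R_t(1+DP_f),\qquad c=C_q-BR_t,\qquad \gamma=\frac{c}{rB}. \tag{3}
$$

We assume $r>0$ and $c>0$. The latter says that a user who is admitted and never served causes a net loss.

The *revenue loss* of a policy is $L=r\bar m-G$, and $L^*$ is its infimum over causal policies. Put $\iota=\langle I\rangle$, $\nu=\langle Q\rangle$ and $u=\langle U\rangle$.

**Proposition 1.** *Every policy satisfies*

$$
L=r(\iota+\gamma B\nu)+R_tu, \tag{4}
$$

$$
B\nu\le\langle W\rangle\le B\nu+B\lambda,\qquad 0\le u\le B\lambda. \tag{5}
$$

*Proof.* A terminated user was stalled $B$ times. A completing user was stalled $D$ times less its residual tolerance. Since the population is bounded,

$$
\langle W\rangle=B\nu+D\langle Z\rangle-u .
$$

Also $0\le u\le D\langle Z\rangle$ and $\langle Z\rangle=P_f(\bar m-\iota)\le\lambda$, which gives (5). Substituting $\langle n\rangle=\bar m-\iota+\langle W\rangle$ into (2) gives (4). ∎

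### B. The Slow-Channel Regime

Let $\Delta=\sigma\sqrt B$. When channels switch slowly, this is the typical change of $m_k$ over $B$ slots.

**Definition 1 (Slow-Channel Regime).** A sequence of networks is in the slow-channel regime if $\gamma>0$ is fixed and

$$
B\to\infty,\quad \Delta\to\infty,\quad \epsilon B\to0,\quad \ln B=o(V),\quad \frac{B\lambda}{\Delta}\to\beta\in[0,\infty). \tag{6}
$$

The parameter $\beta$ compares the number of completions in $B$ slots with the change in capacity over the same period. All asymptotic notation refers to this sequence, with time averages taken first in each network.

Since $\Delta^2=2\epsilon BV$ and $V\le\min\{\bar m,J-\bar m\}$, we have

$$
V\to\infty,\qquad \Delta=o(\sqrt V),\qquad BP_f=O(\Delta/\bar m)\to0. \tag{7}
$$

### C. The Optimal Loss

**Definition 2 (Balanced Band).** A *band* is an interval $[\ell,b]$ with $\ell<b$ and $b>0$. Let $\rho$ be the probability density on it proportional to $e^{-2\beta x}$, and set

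$$
\iota_0=\int x^-\rho,\qquad \alpha=\frac{\rho(\ell)}2,\qquad \nu_0=\frac{\rho(b)}2=\alpha-\beta. \tag{8}
$$

The band is *balanced* if $\int x^+\rho=\alpha$.

Here $x$ stands for the excess of users over ON channels, in units of $\Delta$. The numbers $\iota_0$, $\alpha$ and $\nu_0$ will be the scaled idle, admission and termination rates. In a balanced band, stalls consume delay tolerance exactly as fast as admissions supply it. Define

$$
\Lambda(\beta,\gamma)=\inf\{\iota_0+\gamma\nu_0:\ [\ell,b]\text{ is balanced}\}. \tag{9}
$$

**Theorem 1.** *In the slow-channel regime, the optimal average revenue is*

$$
r\bar m-\big(\Lambda(\beta,\gamma)+o(1)\big)\,r\sigma\sqrt{D+1}.
$$

*The constant is as follows.*

1. *If $\beta=0$, then $\Lambda=\sqrt{1+\gamma}-1$.*
2. *If $0<\beta<1/\sqrt2$, then $\Lambda=a-\beta h>0$, where $a,b,h>0$ solve*

$$
2\int_0^b xe^{-2\beta x}dx=e^{2\beta a},\quad h=\frac{e^{2\beta a}-1}{1-e^{-2\beta b}},\quad \gamma=h+\frac{hb-a}{\beta}. \tag{10}
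$$

3. *If $\beta\ge1/\sqrt2$, then $\Lambda=0$.*

The transition at $\beta=1/\sqrt2$ corresponds to the tolerance $B\sim\sigma^2/(2\lambda^2)$, whatever the value of $\gamma$. The theorem follows from Propositions 3 and 4 and Lemma 2.

## IV. Revenue Boundary

### A. A Bound for All Parameters

**Proposition 2.** *Every policy, even one that knows all channel states in advance, satisfies*

$$
L\ge r\min\{1,\gamma/2\}\,\big[E(m_0-m_B)^+-2B\lambda\big]. \tag{11}
$$

*Proof.* We have $m_k=n_k-W_k+I_k$, and the population falls only through departures. Hence

$$
(m_k-m_{k+B})^+\le I_k+W_{k+B}+\sum_{j=k}^{k+B-1}(Z_j+Q_j).
$$

Proposition 1 remains valid with advance knowledge of the channels, because completions are independent of them. Averaging and using (5) gives

$$
E(m_0-m_B)^+\le\iota+2B\nu+2B\lambda .
$$

Now apply (4). ∎

### B. The Sharp Bound

Let $E_k$ denote expectation given the history up to and including the decisions of slot $k$. Put

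$$
\zeta_k=\frac{m_k-m_{k+1}-Z_k}{\Delta},\qquad \bar\zeta_k=\frac{|m_k-m_{k+1}|+Z_k}{\Delta}.
$$

A *test function* is a function $f:\mathbb R\to\mathbb R$ with $f'$ and $f''$ bounded and $f''$ Lipschitz. We write $\mathcal Af=\frac12f''-\beta f'$.

**Proposition 3.** *In the slow-channel regime, every sequence of causal policies satisfies, for every $\gamma'>0$,*

$$
\liminf\frac{\iota+\gamma'B\nu}{\Delta}\ge\Lambda(\beta,\gamma'). \tag{12}
$$

*In particular, $\liminf L^*/(r\Delta)\ge\Lambda(\beta,\gamma)$.*

*Proof.* By Lemma 2(b) we may assume $\beta<1/\sqrt2$. We may also assume that the lower limit is finite, and pass to a subsequence attaining it. Then $\iota=O(\Delta)$.

Let $x_k=(n_k-m_k)/\Delta$. By Lemma 1, every test function satisfies

$$
\big\langle\,\big|BE_k[f(x_k+\zeta_k)-f(x_k)]-\mathcal Af(x_k)\big|\,\big\rangle\to0. \tag{13}
$$

Lemma 2(a) provides $a,g,h>0$ with $g+h=\gamma'$ and $a-\beta h=\Lambda(\beta,\gamma')$. It also provides a test function $F$ with

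$$
0\le F'\le g,\qquad \mathcal AF(x)+x^-+hx^+\ge a\quad\text{for all }x. \tag{14}
$$

Since $x_{k+1}=x_k+\zeta_k+(A_{k+1}-Q_k)/\Delta$, the bounds on $F'$ give

$$
F(x_{k+1})\ge F(x_k+\zeta_k)-gQ_k/\Delta .
$$

Subtract $F(x_k)$ and average. The left side telescopes, so (13) yields $\langle\mathcal AF(x)\rangle\le gB\nu/\Delta+o(1)$.

We also have $x_k^-\le I_k/\Delta$ and $x_k^+\le W_k/\Delta$. Averaging (14) and using (5),

$$
a\le\frac{gB\nu+\iota+h(B\nu+B\lambda)}{\Delta}+o(1)=\frac{\iota+\gamma'B\nu}{\Delta}+\beta h+o(1).
$$

This is (12). The last claim follows from (4). ∎

## V. Band Control Policy

### A. Attaining the Boundary

The lower bound used the delay limits only through the average constraint (5). We now show that nothing more is lost by enforcing them user by user.

**Definition 3 (Band Policy).** Fix a band $[\ell,b]$ and put $m'_k=\min\{m_k,J-\lfloor b\Delta\rfloor\}$. Users are *active* when admitted and may later be *abandoned*. In slot $k$ the operator applies three rules in order.

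1. Admit one user for each active user forced to terminate in slot $k-1$.
2. If there are fewer than $m'_k+\lceil\ell\Delta\rceil$ active users, admit up to that number. If there are more than $m'_k+\lfloor b\Delta\rfloor$, abandon the excess, choosing those with the largest delays.
3. Of the resulting $N_k$ active users, serve the $\min\{N_k,m'_k\}$ with the largest delays.

An abandoned user is never served again. It terminates within $B$ slots and incurs the usual penalty, so no new control action is needed.

The truncation of $m_k$ ensures $N_k\le J$. The number admitted in slot $k$ is at most $N_k$ if rule 2 admits anyone, and at most $N_{k-1}$ otherwise. Hence $A_k\le J$.

**Proposition 4.** *In the slow-channel regime, the policy of a balanced band satisfies*

$$
\iota/\Delta\to\iota_0,\qquad B\nu/\Delta\to\nu_0,\qquad u/\Delta\to0 .
$$

*Hence $L/(r\Delta)\to\iota_0+\gamma\nu_0$.*

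*Proof.* In this proof, let $x_k=(N_k-m'_k)/\Delta$. It lies in the interval $[\ell',b']$, where $\ell'=\lceil\ell\Delta\rceil/\Delta$ and $b'=\lfloor b\Delta\rfloor/\Delta$. Since $I_k=(m_k-m'_k)+\Delta x_k^-=O(\Delta)$, Lemma 1 applies.

*Step 1: Rare channel states.* Let $\mathcal E_k$ be the event that $m_k$ or $m_{k+1}$ lies outside $[\bar m/2,\,J-b\Delta]$. By (7) and the Chernoff bound for the numbers of ON and OFF channels, eventually $P(\mathcal E_k)\le4e^{-V/8}$. Thus $BP(\mathcal E_k)\to0$ by (6). For $j=1,2$, Hölder's inequality and Lemma 1(iii) give

$$
B\langle\bar\zeta^{\,j}1_{\mathcal E}\rangle\le\big(B\langle\bar\zeta^{\,3}\rangle\big)^{j/3}\big(BP(\mathcal E_0)\big)^{1-j/3}\to0. \tag{15}
$$

Let $\zeta'_k=(m'_k-m'_{k+1}-Z_k)/\Delta$. Then $|\zeta'_k|\le\bar\zeta_k$, and $\zeta'_k=\zeta_k$ outside $\mathcal E_k$. By (15), parts (i) and (ii) of Lemma 1 hold for $\zeta'$, and therefore so does (13). Also $\iota/\Delta=\langle x^-\rangle+o(1)$.

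*Step 2: The population.* After rule 1 in slot $k+1$ there are $N_k-Z_k$ active users. So $x_{k+1}$ is the point of $[\ell',b']$ nearest to $x_k+\zeta'_k$. Write

$$
x_{k+1}=x_k+\zeta'_k+d_k .
$$

Rule 2 admits $\Delta d_k^+$ users and abandons $\Delta d_k^-$. Both $|d_k|$ and $|x_{k+1}-x_k|$ are at most $|\zeta'_k|$.

If $x^\circ$ is the midpoint of $[\ell',b']$, then

$$
(x_k+\zeta'_k-x^\circ)^2-(x_{k+1}-x^\circ)^2\ge(b'-\ell')|d_k| .
$$

The left side has average $\langle2(x-x^\circ)\zeta'+\zeta'^2\rangle=O(1/B)$. With the Cauchy–Schwarz inequality, this gives

$$
B\langle|d|\rangle=O(1),\qquad B\langle d^2\rangle\le\sqrt{B\langle|d|\rangle\cdot B\langle\bar\zeta^{\,3}\rangle}\to0. \tag{16}
$$

For a test function $f$,

$$
f(x_{k+1})-f(x_k+\zeta'_k)=f'(\ell)d_k^+-f'(b)d_k^-+O(d_k^2+|d_k|/\Delta).
$$

So (13) and (16) imply

$$
\big\langle\,\big|BE_k[f(x_{k+1})-f(x_k)-f'(\ell)d_k^++f'(b)d_k^-]-\mathcal Af(x_k)\big|\,\big\rangle\to0. \tag{17}
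$$

Given a Lipschitz function $\varphi$ and numbers $c_1,c_2$, put $\eta=\int\varphi\rho-c_1\alpha+c_2\nu_0$. Define $f$ on $[\ell,b]$ by $f(\ell)=0$ and

$$
f'(x)=\frac2{\rho(x)}\Big[c_1\alpha+\int_\ell^x(\eta-\varphi)\rho\Big]. \tag{18}
$$

Then $f'(\ell)=c_1$, $f'(b)=c_2$ and $\mathcal Af=\eta-\varphi$. In particular $f''$ is Lipschitz, so $f$ extends to a test function. Substituting it into (17) and telescoping gives

$$
\langle\varphi(x)\rangle-c_1B\langle d^+\rangle+c_2B\langle d^-\rangle\to\eta .
$$

As $\varphi$, $c_1$ and $c_2$ are arbitrary,

$$
\langle x^\pm\rangle\to\int x^\pm\rho,\qquad B\langle d^+\rangle\to\alpha,\qquad B\langle d^-\rangle\to\nu_0. \tag{19}
$$

*Step 3: The stock of tolerance.* Let $B\Delta y_k$ be the total residual tolerance of the active users when rule 3 is applied in slot $k$. Let $Q'_k$ be the number of active users terminated in that slot. Let $U'_k$ be the total residual tolerance of the users abandoned in slot $k+1$, and put $\omega_k=(U_k+U'_k)/(B\Delta)$.

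Stalls reduce the total by $\Delta x_k^+-Q'_k$. Rules 1 and 2 add $DQ'_k$ and $D\Delta d_k^+$. Therefore

$$
y_{k+1}=y_k-\frac{x_k^+}B+\frac{Q'_k}\Delta+\frac DBd_k^+-\omega_k. \tag{20}
$$

We claim that, for every constant $K$,

$$
B\langle\omega^2\rangle\to0,\qquad B\langle\omega\,1\{y\le K\}\rangle\to0. \tag{21}
$$

The first limit follows from $0\le\omega_k\le Z_k/\Delta+d_k^-$, Lemma 1(iii) and (16).

For the second, suppose $y_k\le K$. Since $E_kU_k\le P_fB\Delta y_k$, completions contribute at most $KBP_f$, which tends to zero.

Just before rule 2 in slot $k+1$, the active users have total residual tolerance at most $B\Delta(K+b)$. If any are abandoned and $\mathcal E_k$ fails, there are at least $\bar m/2$ active users at that moment. Those abandoned have the smallest residual tolerances, so their mean is at most the overall mean. Thus

$$
\frac{U'_k}{B\Delta}\le\frac{2(K+b)\Delta}{\bar m}\,d_k^-+\bar\zeta_k1_{\mathcal E_k}.
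$$

Now (7), (15) and (16) complete the proof of (21).

*Step 4: Active users are rarely terminated.* Take $\varphi=-x^+$, $c_1=-1$ and $c_2=0$ in (18). Because the band is balanced, $\eta=0$ and $\mathcal Af=x^+$ on the band. Let $\|f\|=\max_{[\ell,b]}|f|$, and set

$$
\theta_k=y_k+f(x_k),\qquad M_k=f(x_{k+1})-f(x_k)+\frac DBd_k^+-\frac{x_k^+}B .
$$

By (20),

$$
\theta_{k+1}=\theta_k+Q'_k/\Delta+M_k-\omega_k .
$$

By (16), (17) and the bound $M_k=O(|\zeta'_k|+1/B)$,

$$
\langle|BE_kM_k|\rangle\to0,\qquad B\langle M^2\rangle=O(1). \tag{22}
$$

Suppose $Q'_k>0$. Then a stalled active user has delay $D$, so by rule 3 every served user has delay $D$. Only the stalled active users can contribute to $y_k$, and there are at most $b\Delta$ of them. Hence $y_k\le b$ and $Q'_k/\Delta\le b$, so

$$
\theta_k+Q'_k/\Delta\le\theta^*:=2b+\|f\| .
$$

Fix an integer $K\ge1$. Let $\psi$ be a function whose derivative equals $-1$ up to $\theta^*$, rises linearly to $0$ at $\theta^*+K$, and vanishes afterwards. The jump $Q'_k/\Delta$ occurs entirely where $\psi'=-1$. Since $\psi'$ is $(1/K)$-Lipschitz,

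$$
\psi(\theta_{k+1})\le\psi(\theta_k)-\frac{Q'_k}\Delta+\psi'(\theta_k)(M_k-\omega_k)+\frac{(M_k-\omega_k)^2}{2K}.
$$

Moreover, $0\le-\psi'(\theta_k)\le1\{y_k\le\theta^*+K+\|f\|\}$. Average the inequality, multiply by $B$, and use (21) and (22). This gives

$$
\limsup B\langle Q'\rangle/\Delta\le C/K,
$$

with $C$ independent of $K$. As $K$ is arbitrary, $B\langle Q'\rangle/\Delta\to0$.

*Step 5: The rates.* Step 1 and (19) give $\iota/\Delta\to\iota_0$. Every abandoned user terminates, so $\nu=\langle Q'\rangle+\Delta\langle d^-\rangle$ and $B\nu/\Delta\to\nu_0$. Averaging (20) gives

$$
\frac u\Delta\le B\langle\omega\rangle=D\langle d^+\rangle-\langle x^+\rangle+\frac{B\langle Q'\rangle}\Delta\to\alpha-\int x^+\rho=0 .
$$

The limit of the loss follows from (4) and $R_t\le r$. ∎

*Proof of Theorem 1.* Taking the infimum over balanced bands in Proposition 4 gives $\limsup L^*/(r\Delta)\le\Lambda$. Proposition 3 gives the matching lower bound, and Lemma 2 evaluates $\Lambda$. ∎

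### B. Comparison with Fixed Thresholds

A threshold policy refills the population to a fixed number $N$ in every slot, subject to $A_k\le J$. Let $L_{\rm th}$ be the least loss over all $N$ and all channel allocation rules. For a standard normal variable $X$, let

$$
\kappa(\gamma)=\min_z\big[E(X-z)^++\gamma E(z-X)^+\big]>0 .
$$

**Proposition 5.**

(a) *In the slow-channel regime, $L_{\rm th}\sim\kappa(\gamma)r\sqrt V$. If $\beta<1/\sqrt2$, then*

$$
\frac{L_{\rm th}}{L^*}\sim\frac{\kappa(\gamma)}{\Lambda(\beta,\gamma)\sqrt{2\epsilon B}}\to\infty .
$$

(b) *Consider any network with $\epsilon\le1$, and put $v=V\min\{1,\epsilon B\}$. Suppose $v\ge1$ and $B\lambda\le\sqrt v/16$. Then the loss $L$ of every policy, even one that knows the channel states in advance, satisfies*

$$
\frac{L_{\rm th}}{L}\le16\Big(\gamma+\frac2\gamma\Big)\max\Big\{1,\frac1{\sqrt{\epsilon B}}\Big\}.
$$

*Proof.* Let

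$$
T^*=\min_{0\le N\le J}\big[E(m_0-N)^++\gamma E(N-m_0)^+\big].
$$

A threshold $N\le J$ has $\iota\ge E(m_0-N)^+$ and $\langle W\rangle\ge E(N-m_0)^+$, with equality under LDF. A larger threshold obeys the same lower bounds as $N=J$. So (4) and (5) give

$$
r(T^*-\gamma B\lambda)\le L_{\rm th}\le r(T^*+B\lambda). \tag{23}
$$

(a) The variables $(m_0-\bar m)/\sqrt V$ have unit variance and converge in law to $X$. Hence expectations of 1-Lipschitz functions of them converge uniformly. The points $(N-\bar m)/\sqrt V$ become dense in every bounded interval, so $T^*\sim\kappa(\gamma)\sqrt V$. By (7), $B\lambda=o(\sqrt V)$. The ratio follows from (23), Theorem 1 and $\Delta^2=2\epsilon BV$.

(b) The difference $S=m_0-m_B$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is

$$
v'=2V\big(1-(1-\epsilon)^B\big)\ge v\ge1,
$$

and $ES^4\le3v'^2+v'\le4v'^2$. Hölder's inequality gives

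$$
E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\frac{\sqrt v}2 .
$$

Thus $ES^+\ge\sqrt v/4$, and (11) yields $L\ge r\min\{1,\gamma/2\}\sqrt v/8$.

Choosing $N$ nearest to $\bar m$ shows that $T^*\le\max\{1,\gamma\}\sqrt{V+1/4}$. Since $V\ge v\ge1$, (23) gives $L_{\rm th}\le2r\max\{1,\gamma\}\sqrt V$. Finally, $\max\{1,\gamma\}/\min\{1,\gamma/2\}\le\gamma+2/\gamma$. ∎

When $\beta$ is small, both parts apply. The order $(\epsilon B)^{-1/2}$ in part (b) is therefore best possible.

As an example, take $p=q=1/J$ and $\gamma=3$, with $B\to\infty$, $B=o(J)$ and $P_f=o(1/(J\sqrt B))$. Then $\sigma=1$ and $\beta=0$, and the optimal band is $[-1,1]$. The optimal loss is asymptotic to $r\sqrt B$, while every fixed threshold loses $\Omega(r\sqrt J)$.

### C. Greedy Admission and Channel Reservation

The greedy benchmark of [1] leaves no channel idle. At the other extreme, an operator may reserve enough channels to make forced terminations negligible. The bound (12) covers both choices.

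**Proposition 6.** *Consider causal policies in the slow-channel regime.*

(a) *If $\beta=0$ and $\iota=o(\Delta)$, then $\liminf L/L^*\ge(1+\sqrt{1+\gamma})/2$.*

(b) *If $0<\beta<1/\sqrt2$, the least limit of $\iota/\Delta$ compatible with $\nu/\lambda\to0$ is*

$$
\frac1{2\beta}\Big(\ln\frac1{2\beta^2}-1+2\beta^2\Big).
$$

*Proof.* (a) By (12), $\liminf B\nu/\Delta\ge(\sqrt{1+\gamma'}-1)/\gamma'$ for every $\gamma'>0$. Letting $\gamma'\downarrow0$ and using (4) gives $\liminf L/(r\Delta)\ge\gamma/2$. Divide by $\sqrt{1+\gamma}-1$.

(b) Here $\nu/\lambda\to0$ is equivalent to $B\nu/\Delta\to0$. Use the bands indexed by $a<a_{\max}$ in the proof of Lemma 2. For each of them, (12) gives $\liminf\iota/\Delta\ge a-\beta h$. As $a\uparrow a_{\max}$, this tends to the stated value.

Conversely, these bands have $\iota_0\le a-\beta h$, and $\nu_0\to0$ as $a\uparrow a_{\max}$. Apply Proposition 4, letting $a$ increase sufficiently slowly along the sequence of networks. ∎

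## VI. Conclusions

We determined the optimal revenue of the model of [1] in the slow-channel regime, up to an error $o(r\sigma\sqrt B)$. No causal policy, including the rollout policy, can improve on this boundary, and band policies approach it. Below the critical tolerance, they reduce the loss of the best fixed threshold by a factor of order $\sqrt{\tau/D}$.

These comparisons concern the loss. In this regime the best threshold still earns a fraction $1-o(1)$ of the total revenue $r\bar m$. The exact constant when $\epsilon B$ stays bounded away from zero remains open, as does the order of the loss above the critical tolerance.

## Appendix

### A. One-Slot Increments

**Lemma 1.** *In the slow-channel regime, causal policies with $\iota=O(\Delta)$ satisfy:*

(i) $\langle|BE_k\zeta_k+\beta|\rangle\to0$;

(ii) $\langle|BE_k\zeta_k^2-1|\rangle\to0$;

(iii) $B\langle\bar\zeta^{\,3}\rangle\to0$ *and* $B\langle Z^2\rangle/\Delta^2\to0$.

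*Consequently, (13) holds for every test function and every $x_k$ determined by the history at slot $k$.*

*Proof.* Put $\xi_k=m_k-m_{k+1}$. We prove (iii) first.

The variable $\xi_k$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, and it has variance $\sigma^2$. So $E\xi_k^4\le3\sigma^4+\sigma^2$, and Cauchy–Schwarz gives $E|\xi_k|^3\le2\sigma^3+\sigma^2$. Hence

$$
\frac{BE|\xi_k|^3}{\Delta^3}\le\frac2{\sqrt B}+\frac1\Delta\to0 .
$$

Since $s_k\le m_k$, the variable $Z_k$ is stochastically dominated by a binomial variable with $J$ trials and mean $\lambda$. Thus $EZ_k^2\le\lambda^2+\lambda$ and $EZ_k^3\le\lambda^3+3\lambda^2+\lambda$. As $\lambda=O(\Delta/B)$, part (iii) follows.

For (i), we have

$$
\Delta E_k\zeta_k=-\lambda+\epsilon(m_k-\bar m)-P_f(m_k-\bar m-I_k).
$$

Multiply by $B/\Delta$. The first term tends to $-\beta$. The second has mean absolute value at most $B\epsilon\sqrt V/\Delta=\sqrt{\epsilon B/2}$. The third has average absolute value $O((\sqrt V+\iota)/\bar m)$. Both bounds tend to zero.

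For (ii), note that $B\zeta_k^2=(\xi_k-Z_k)^2/\sigma^2$. Since $E\xi_k^2=\sigma^2$ and $EZ_k^2=o(\sigma^2)$, Cauchy–Schwarz lets us drop $Z_k$. Direct computation gives

$$
E_k\xi_k^2=\sigma^2+(p-q)(m_k-\bar m)-\big[p^2m_k+q^2(J-m_k)\big]+\epsilon^2(m_k-\bar m)^2 .
$$

Therefore

$$
E|E_k\xi_k^2-\sigma^2|\le\epsilon\sqrt V+\epsilon\sigma^2+\epsilon^2V=\sigma^2\Big(\frac1{2\sqrt V}+\frac{3\epsilon}2\Big)=o(\sigma^2).
$$

Finally, (13) follows from (i)–(iii) and the expansion

$$
f(x+\zeta)-f(x)=f'(x)\zeta+\tfrac12f''(x)\zeta^2+O(|\zeta|^3),
$$

which is uniform in $x$. ∎

### B. The Best Balanced Band

**Lemma 2.**

(a) *Let $\beta<1/\sqrt2$ and $\gamma>0$. There are $a,b,g,h>0$ with $g+h=\gamma$ and a test function $F$ satisfying (14). The band $[-a,b]$ is balanced and attains $\Lambda(\beta,\gamma)=a-\beta h>0$. If $\beta=0$, then $b=1$ and $a=\sqrt{1+\gamma}-1$. If $\beta>0$, then (10) has a positive solution, and any such solution may be used.*

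(b) *If $\beta\ge1/\sqrt2$, then $\Lambda(\beta,\gamma)=0$.*

*Proof.* (a) Let $a_{\max}=\frac1{2\beta}\ln\frac1{2\beta^2}$, with $a_{\max}=\infty$ if $\beta=0$. For $0<a<a_{\max}$, the first equation of (10) has a unique solution $b>0$. That equation says exactly that $[-a,b]$ is balanced. Put

$$
h=\int_{-a}^0e^{-2\beta t}dt\Big/\int_0^be^{-2\beta t}dt .
$$

Define $F$ by $F=0$ on $(-\infty,-a]$, by $F''=0$ on $[b,\infty)$, and by

$$
F''(x)=2e^{2\beta x}\int_{-a}^xe^{-2\beta t}\big(1\{t<0\}-h\,1\{t>0\}\big)\,dt,\qquad -a\le x\le b .
$$

The integral rises from zero on $[-a,0]$. By the choice of $h$, it falls back to zero at $b$. Hence $F''$ is nonnegative and Lipschitz, and $0\le F'\le g$, where $g=F'(b)>0$.

The continuous function $H=\mathcal AF+x^-+hx^+$ has $H(-a)=a$. Its derivative is $-1$ to the left of $-a$, zero on $(-a,0)\cup(0,b)$, and $h$ to the right of $b$. Thus $H\ge a$, with equality on $[-a,b]$. This proves (14).

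Now take any balanced band $[\ell,b_1]$, with density $\rho$. Since $\rho\,\mathcal AF=\frac12(\rho F')'$,

$$
a\le\int H\rho=\nu_0F'(b_1)-\alpha F'(\ell)+\iota_0+h\alpha\le\iota_0+(g+h)\nu_0+\beta h .
$$

Both inequalities are equalities for the band $[-a,b]$. So $\Lambda(\beta,g+h)=a-\beta h$. This value is positive because that band has $\nu_0>0$.

It remains to choose $a$ so that $g+h=\gamma$. If $\beta=0$, then $b=1$, $h=a$ and $g=a^2+a$, which gives $a=\sqrt{1+\gamma}-1$.

If $\beta>0$, the identity $H(b)=a$ gives $g=(hb-a)/\beta$, so the conditions are exactly (10). The sum $g+h$ is continuous in $a$. As $a\downarrow0$, $b$ has a finite positive limit and $g+h\to0$. As $a\uparrow a_{\max}$, we have $b\to\infty$ and $h\to1/(2\beta^2)-1>0$, so $g+h\to\infty$. Every $\gamma>0$ is therefore attained.

(b) For $w>0$, we have

$$
2\int_0^wxe^{-2\beta x}dx<\frac1{2\beta^2}\le1 .
$$

So the band $[0,w]$ has $\int x\rho<\alpha$. Shift it to the right by the difference. The shifted band is balanced, with $\iota_0=0$ and $\nu_0=\beta/(e^{2\beta w}-1)$. Let $w\to\infty$. ∎
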